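# Optimality of the bidual in integration formulas for nonconvex functions: an independence result

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa, García and Hantoute recover the lower semicontinuous (lsc) convex envelope of an epi-pointed function on a Banach space $X$ from the subdifferential of its weak\*\* lsc envelope on $X^{**}$. We ask whether $X^{**}$ can be replaced by a smaller norm-closed subspace containing $X$, the same for all functions. For $X=c_0$ the answer is independent of ZFC, provided that ZFC is consistent. Under Near Coherence of Filters, every proper closed subspace of $\ell_\infty$ containing $c_0$ admits a Lipschitz, weakly lsc and coercive counterexample. If a medial limit exists, as it does under the Continuum Hypothesis, then the bidual can be reduced for every nonreflexive $X$, and no closed subspace that works is minimal unless $X$ has the Radon-Nikodym property. In ZFC, we characterize the subspaces that work, and we show that if some nonreflexive space needs its whole bidual, then so does $c_0$.

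**Key words.** integration, epi-pointed functions, lsc convex envelope, bidual, medial limit, near coherence of filters.

**Mathematics Subject Classification (2020):** 49J52, 46B22, 46B10, 03E35.

## 1 Introduction

By Rockafellar's theorem [19], a proper lsc convex function on a Banach space is determined by its subdifferential up to an additive constant. The Legendre-Fenchel subdifferential of a nonconvex function $f$ records the minimizers of the linear perturbations of $f$. Hence it can at best determine the lsc convex envelope $\overline{\mathrm{co}}f$, and only when enough of these minimizers exist.

For epi-pointed functions, two ways of securing them are known. If $X$ has the Radon-Nikodym property (RNP) and $f$ is lsc, they can be found in $X$; see Benoist and Daniilidis [2] and also [8, Proposition 12]. In an arbitrary Banach space, Correa, García and Hantoute [8, Theorems 9 and 14] find them in the bidual. They pass to the weak\*\* lsc envelopes $\bar f,\bar g$ and integrate the inclusion
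$$\partial\bar f(z)\subset\partial\bar g(z)\quad\text{for all } z\in X^{**}.$$
Later work treats classes of functions and spaces for which the relevant subdifferentials are determined by points of $X$ [10, 20], or uses $\varepsilon$-subdifferentials [9]. As far as we know, the spaces lying between $X$ and $X^{**}$ have not been considered.

This paper asks how much of the bidual is needed. Although the question belongs to convex analysis, the usual axioms of set theory do not decide it, even for $c_0$.

Our tools come from two sources. The link between martingales and support points is classical in the theory of the RNP; see Huff and Morris [13], Bourgain [6], and Kunen and Rosenthal [14]. Section 2 adapts their ideas. On the set-theoretic side, we use the medial limits of Christensen and Mokobodzki [17] and Blass's principle of Near Coherence of Filters [3]. Our use of finite-to-one images of measures is close to that of Larson [15] and of [5, Proposition 2.11], both under the Filter Dichotomy. An independence result for a different problem about weak\* cluster points in biduals appears in [1].

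### 1.1 Notation and statement of the problem

Banach spaces are real, $\theta$ is the zero vector, and $X$ is identified with a subspace of $X^{**}$. The weak\*\* topology is $\sigma(X^{**},X^*)$. Topological terms without qualification refer to the norm, and $d$ denotes the distance. We write $\mathrm I_A$ and $\sigma_A$ for the indicator and support functions of a set $A$.

All functions $f:X\to\mathbb R\cup\{+\infty\}$ are assumed to be proper. Such a function is *epi-pointed* if $\Omega_f:=\operatorname{int}(\operatorname{dom}f^*)$ is nonempty, where $f^*$ is the conjugate. In that case $f^*$ is locally Lipschitz on $\Omega_f$. We put
$$e_f(x,x^*):=f(x)+f^*(x^*)-\langle x,x^*\rangle\ge0,$$
so that $x^*\in\partial_\varepsilon f(x)$ means $e_f(x,x^*)\le\varepsilon$.

The *weak\*\* lsc envelope* of $f$ is $\bar f(z):=\liminf f(x)$, where $x\in X$ tends to $z\in X^{**}$ in the weak\*\* topology. Its subdifferential $\partial\bar f:X^{**}\rightrightarrows X^*$ is empty wherever $\bar f$ is not finite. Since $\bar f-x^*$ and $f-x^*$ have the same infimum,
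$$x^*\in\partial\bar f(z)\iff e_f(x_\alpha,x^*)\to0\ \text{ for some net } x_\alpha\xrightarrow{w^{**}}z \text{ with } x_\alpha\in X.\tag{1}$$
Passing to the limit in $f^*(u^*)\ge\langle x_\alpha,u^*\rangle-f(x_\alpha)$ gives
$$x^*\in\partial\bar f(z)\ \Longrightarrow\ z\in\partial f^*(x^*).\tag{2}$$

**Definition 1** *A linear subspace $Y$ with $X\subset Y\subset X^{**}$ is* determining *if, for all functions $f,g$ on $X$ with $f$ epi-pointed, the condition*
$$\partial\bar f(y)\subset\partial\bar g(y)\quad\text{for all }y\in Y\tag{3}$$
*implies that, for some $c\in\mathbb R$,*
$$f^*=g^*+\mathrm I_{\overline{\operatorname{dom}f^*}}+c.\tag{4}$$
*We call $X$* rigid *if $X^{**}$ is the only closed determining subspace.*

Equality (4) is the dual form of the integration formula of [8]; see (18) and Remark 2(iii) there. If $\operatorname{dom}g^*\subset\overline{\operatorname{dom}f^*}$, it says that $\overline{\mathrm{co}}f$ and $\overline{\mathrm{co}}g$ differ by a constant. Thus [8, Theorem 9] states that $X^{**}$ is determining, and rigidity means that no smaller closed subspace can take its place.

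We prove the following results.

- In ZFC, $Y$ is determining if and only if every bounded bush in $X$ has a weak\*\* cluster point in $Y$ (Theorem 5). If $X$ fails the RNP, this forces $Y/X$ to be nonseparable (Corollary 10).
- If a medial limit exists, every closed determining subspace other than $X$ has a closed determining hyperplane (Theorem 11).
- Under the Continuum Hypothesis (CH), every separable $X$ without the RNP has $\aleph_1$ closed determining subspaces, any two of which meet only in $X$ (Theorem 12).
- Under Near Coherence of Filters (NCF), $c_0$ is rigid. Under the same axiom, we identify the smallest closed determining subspace for every space with Pełczyński's property (u) and no copy of $\ell_1$ (Theorem 14).
- In ZFC, a nonreflexive rigid space exists if and only if $c_0$ is rigid. If ZFC is consistent, it neither proves nor refutes these statements (Theorem 15).

The paper is organized as follows. Section 2 passes from functions to bushes and back. Section 3 contains the characterization of determining subspaces and its consequences in ZFC. Section 4 deals with rigidity and independence. Section 5 shows that the same conclusions apply to the Rockafellar-type formula for $\overline{\mathrm{co}}f$.

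## 2 Subdifferential of the weak\*\* lsc envelope via bushes

In this section, we relate the domain of $\partial\bar f$ to cluster points of finitely branching martingales.

A *weighted tree* is a nonempty set $\mathcal T$ of finite sequences of integers, closed under initial segments, in which every node $t$ has a finite nonempty set $S(t)$ of immediate successors. These carry weights $\lambda_s>0$ with $\sum_{s\in S(t)}\lambda_s=1$. The length of $t$ is denoted by $|t|$.

**Definition 2** *The* cluster set *of a bounded family $\mathbf b=(x_t)_{t\in\mathcal T}$ in $X$ is*
$$L(\mathbf b):=\bigcap_n\overline{\{x_t: |t|\ge n\}}^{\,w^{**}}\subset X^{**}.$$
*The family is a* bush *if $x_t=\sum_{s\in S(t)}\lambda_sx_s$ for all $t$.*

Bushes are thus always bounded, and no separation between their elements is required.

**Example 1** Let $a\in\ell_\infty$ and let $h:\mathbb N\to\mathbb N$ be finite-to-one. The vectors $u_k:=a\mathbf 1_{h^{-1}(k)}$ have disjoint finite supports. For finite sequences of signs $t$, put $x_t:=\sum_{k\le|t|}t_ku_k$. With all weights equal to $1/2$, this is a bush $\mathbf b_{a,h}$ in $c_0$. On bounded subsets of $\ell_\infty$, weak\*\* convergence is coordinatewise, so
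$$L(\mathbf b_{a,h})=\{a\cdot(\epsilon\circ h):\ \epsilon\in\{-1,1\}^{\mathbb N}\}.$$

Part (i) of the next lemma is the usual correction of a quasi-martingale; compare [14].

**Lemma 1** (i) *Let $(x_t)$ be a bounded family such that $\|x_t-\sum_{s\in S(t)}\lambda_sx_s\|\le\delta_{|t|}$ for all $t$, where $\sum_n\delta_n<\infty$. Then some bush has the same cluster set as $(x_t)$.*

(ii) *If $T:X\to Z$ is a bounded operator and $\mathbf b=(x_t)$ is a bush in $X$, then $T\mathbf b:=(Tx_t)$ is a bush and $L(T\mathbf b)=T^{**}L(\mathbf b)$.*

**Proof.** (i) For $k\ge|t|$, let $x_t^k$ be the average of the $x_s$ over the nodes $s$ of length $k$ extending $t$, taken with the product weights. Then $\|x_t^{k+1}-x_t^k\|\le\delta_k$. The limits $\tilde x_t:=\lim_kx_t^k$ form a bush, and $\|\tilde x_t-x_t\|\le\sum_{k\ge|t|}\delta_k$. Hence the cluster sets agree.

(ii) The map $T^{**}$ is weak\*\* continuous. It therefore commutes with weak\*\* closures of bounded sets and with decreasing intersections of weak\*\* compact sets. ■

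We first pass from a function to a bush.

**Proposition 2** *Let $f$ be epi-pointed, $x_0^*\in\Omega_f$ and $r>0$. There is a bush $\mathbf b$ in $X$ such that, for every $z\in L(\mathbf b)$, the set $\partial\bar f(z)$ contains some $x^*\in\Omega_f$ with $\|x^*-x_0^*\|\le r$.*

**Proof.** After decreasing $r$, the closed ball of radius $2r$ about $x_0^*$ lies in $\Omega_f$, and $f^*$ is $M$-Lipschitz on it for some $M$. If $x^*\in\partial_\varepsilon f(x)$, then
$$f^*(v^*)\ge f^*(x^*)+\langle x,v^*-x^*\rangle-\varepsilon\quad\text{for all }v^*\in X^*.$$
This has two consequences. First, $\|x\|\le M+1/r$ whenever $\varepsilon\le1$ and $\|x^*-x_0^*\|\le r$. Second,
$$\langle y-x,y^*-x^*\rangle\ge-\varepsilon-\varepsilon'\quad\text{whenever }y^*\in\partial_{\varepsilon'}f(y).\tag{5}$$
Note also that $(\partial_\varepsilon f)^{-1}(y^*)\ne\emptyset$ for all $y^*\in\operatorname{dom}f^*$ and $\varepsilon>0$.

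Put $r_n:=2^{-n-1}r$ and $\varepsilon_n:=4^{-n}$ for $n\ge0$. We construct a weighted tree and pairs $(x_t,x_t^*)$, with $x_\emptyset^*=x_0^*$, such that for $|t|=n$,
$$x_t^*\in\partial_{\varepsilon_n}f(x_t),\qquad \max_{s\in S(t)}\|x_s^*-x_t^*\|\le r_n,\qquad\Big\|x_t-\sum_{s\in S(t)}\lambda_sx_s\Big\|\le\frac{3\varepsilon_n}{r_n}.\tag{6}$$
Start with any $x_\emptyset\in(\partial_1f)^{-1}(x_0^*)$. Given the pair at $t$, let
$$C:=\bigcup_{\|y^*-x_t^*\|\le r_n}(\partial_{\varepsilon_{n+1}}f)^{-1}(y^*).$$
For a unit vector $u^*$, inequality (5) with $y^*=x_t^*+r_nu^*$ gives
$$\sup_{y\in C}\langle y-x_t,u^*\rangle\ge-2\varepsilon_n/r_n.$$
By separation, $d(x_t,\operatorname{co}C)\le2\varepsilon_n/r_n$. Choose a finite convex combination of points of $C$, with positive coefficients, within $3\varepsilon_n/r_n$ of $x_t$. These points and their functionals $y^*$ are the successors of $(x_t,x_t^*)$.

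All the $x_t^*$ lie within $r$ of $x_0^*$, so $\|x_t\|\le M+1/r$. The errors in (6) are summable. By Lemma 1(i), some bush $\mathbf b$ has the same cluster set as $(x_t)$.

Let $z\in L(\mathbf b)$, and take a net $x_{t_\alpha}\xrightarrow{w^{**}}z$ with $|t_\alpha|\to\infty$. For every $n$, each $x_t^*$ lies within $2^{-n}r$ of the finite set $\{x_s^*:|s|\le n\}$. So the $x_t^*$ form a totally bounded set, and we may assume that $x_{t_\alpha}^*\to x^*$ in norm. Then $\|x^*-x_0^*\|\le r$ and
$$e_f(x_{t_\alpha},x^*)\le\varepsilon_{|t_\alpha|}+(2M+1/r)\|x^*_{t_\alpha}-x^*\|\to0.$$
By (1), $x^*\in\partial\bar f(z)$. ■

The reverse passage supplies our counterexamples.

**Proposition 3** *Let $\mathbf b=(x_t)$ be a bush with $x_\emptyset=\theta$, and let $A$ be the set of its elements. There is a $2$-Lipschitz, weakly lsc function $f:X\to\mathbb R$ such that $f(\theta)=0$, the difference $f-\|\cdot\|$ is bounded, and*
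$$f^*=\sigma_A+\mathrm I_{B_{X^*}},\qquad\operatorname{dom}\partial\bar f\subset\{\theta\}\cup L(\mathbf b),\qquad\partial\bar f(\theta)=B_{X^*}\cap A^\perp.$$

**Proof.** Let $w_\emptyset:=0$ and $w_t:=2^{-|t|}$ for $t\neq\emptyset$. Define
$$\psi(x):=\|x\|+\min\{\|x\|,1\},\qquad f_0(x):=\inf_t\{w_t+\psi(x-x_t)\}.$$
Then $f_0$ is nonnegative and $2$-Lipschitz, and $f_0(\theta)=0$. With $R:=\sup_t\|x_t\|$, we have $\|\cdot\|-R\le f_0\le\|\cdot\|+1$.

Given $x^*$, every node $t$ has a successor $s$ with $\langle x_s,x^*\rangle\ge\langle x_t,x^*\rangle$. Iterating this gives $\sup_t(\langle x_t,x^*\rangle-w_t)=\sigma_A(x^*)$. Since $\psi^*=\mathrm I_{B_{X^*}}$, we obtain $f_0^*=\sigma_A+\mathrm I_{B_{X^*}}$.

Suppose that $x^*\in\partial\bar f_0(z)$. Then $\|x^*\|\le1$, and (1) provides a net $y_\alpha\xrightarrow{w^{**}}z$ and nodes $t_\alpha$ such that
$$w_{t_\alpha}+\big[\psi(y_\alpha-x_{t_\alpha})-\langle y_\alpha-x_{t_\alpha},x^*\rangle\big]+\big[\sigma_A(x^*)-\langle x_{t_\alpha},x^*\rangle\big]\to0.$$
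All three terms are nonnegative, and the second is at least $\min\{\|y_\alpha-x_{t_\alpha}\|,1\}$. Therefore $x_{t_\alpha}\xrightarrow{w^{**}}z$ and $w_{t_\alpha}\to0$. If $t_\alpha=\emptyset$ cofinally often, then $z=\theta$. Otherwise $|t_\alpha|\to\infty$, and $z\in L(\mathbf b)$.

As $\bar f_0(\theta)=0$, the set $\partial\bar f_0(\theta)$ consists of those $x^*\in B_{X^*}$ with $\sigma_A(x^*)=0$. The vector $\theta$ is a convex combination, with positive coefficients, of all the elements of any given level of the bush. Hence $\sigma_A(x^*)=0$ exactly when $x^*\in A^\perp$.

Finally, let $f:=\bar f_0|_X$, the weak lsc envelope of $f_0$. It satisfies $\bar f=\bar f_0$ and $f^*=f_0^*$. It inherits the Lipschitz constant because translations are weak homeomorphisms, and it inherits the bounds because the norm is weakly lsc. ■

## 3 Integration formulas on subspaces of the bidual

All the results of this section are proved in ZFC. We begin with a standard consequence of monotonicity.

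**Lemma 4** *Let $f$ be epi-pointed, and let $k:X^*\to\mathbb R\cup\{+\infty\}$ be convex and lsc. If $\partial f^*(x^*)\cap\partial k(x^*)\ne\emptyset$ for all $x^*$ in a dense subset $D$ of $\Omega_f$, then $f^*=k+\mathrm I_{\overline{\operatorname{dom}f^*}}+c$ for some $c\in\mathbb R$.*

**Proof.** Fix $u^*,v^*\in D$. On a neighborhood of the compact segment $[u^*,v^*]$, the subgradients of $f^*$ are bounded by some $M$. For large $n$, choose $x_0^*=u^*,x_1^*,\dots,x_n^*=v^*$ in $D$, with $x_i^*$ within $n^{-2}$ of $u^*+\frac in(v^*-u^*)$. Pick $y_i\in\partial f^*(x_i^*)\cap\partial k(x_i^*)$.

The increments of $f^*$ and of $k$ from $x_i^*$ to $x_{i+1}^*$ both lie between $\langle y_i,x_{i+1}^*-x_i^*\rangle$ and $\langle y_{i+1},x_{i+1}^*-x_i^*\rangle$. Hence
$$|(f^*-k)(v^*)-(f^*-k)(u^*)|\le\sum_{i=0}^{n-1}\langle y_{i+1}-y_i,x_{i+1}^*-x_i^*\rangle\le\frac{2M\|v^*-u^*\|+4M}{n}.$$
So $f^*=k+c$ on $D$ for some constant $c$.

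By lower semicontinuity, $k+c\le f^*$ on $\Omega_f$. Thus $k$ is continuous on $\Omega_f$, and equality holds there. Every point of $\overline{\operatorname{dom}f^*}$ is the endpoint of a segment otherwise contained in $\Omega_f$. Along this segment, both lsc convex functions tend to their values at the endpoint, finite or not. This extends the equality to $\overline{\operatorname{dom}f^*}$. ■

**Theorem 5** *For a linear subspace $Y$ with $X\subset Y\subset X^{**}$, the following are equivalent:*

(i) *$Y$ is determining;*

(ii) *$L(\mathbf b)\cap Y\ne\emptyset$ for every bush $\mathbf b$ in $X$;*

(iii) *$\partial\bar f(Y)\cap\Omega_f$ is dense in $\Omega_f$ for every epi-pointed $f$.*

*If these conditions fail, then* (3) *holds and* (4) *fails for $g=\|\cdot\|$ and some Lipschitz, weakly lsc function $f$ with $f-g$ bounded.*

**Proof.** Proposition 2 gives (ii)⇒(iii). If (iii) and (3) hold, then by (2) the functions $f^*$ and $g^*$ have common subgradients on a dense subset of $\Omega_f$. Lemma 4 then gives (4), so (iii)⇒(i).

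Suppose that $L(\mathbf b)\cap Y=\emptyset$. After a translation by a vector of $X$, we may assume that $x_\emptyset=\theta$. The set $A$ of elements of $\mathbf b$ is not $\{\theta\}$, because $\theta\notin L(\mathbf b)$. Take $f$ from Proposition 3 and $g:=\|\cdot\|$. Then $\partial\bar f$ is empty on $Y\setminus\{\theta\}$, and $\partial\bar f(\theta)\subset B_{X^*}=\partial\bar g(\theta)$. So (3) holds. On the common domain $B_{X^*}$ of the conjugates, however, $f^*-g^*=\sigma_A$ is not constant. ■

In what follows, we write
$$X^{**}_{\rm sep}:=\bigcup\{E^{\perp\perp}:E\subset X\text{ a closed separable subspace}\}.$$
This is a closed subspace of $X^{**}$, since any countably many of its elements lie in a single $E^{\perp\perp}$.

**Corollary 6** (i) *If $T:X\to Z$ is a bounded operator and $Y\subset Z^{**}$ is determining for $Z$, then $(T^{**})^{-1}(Y)$ is determining for $X$.*

(ii) *If $Y$ is determining, so is $Y\cap X^{**}_{\rm sep}$.*

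(iii) *A space containing an isomorphic copy of $\ell_1$ is not rigid.*

**Proof.** We use condition (ii) of Theorem 5. Assertion (i) follows from Lemma 1(ii), and assertion (ii) holds because bushes are countable.

For (iii), fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a Banach space $Z$, let $Z_{\mathcal U}\subset Z^{**}$ be the closure of the subspace of weak\*\* limits along $\mathcal U$ of bounded sequences in $Z$. Taking the limit along one branch of a bush shows that $X_{\mathcal U}$ is determining.

Extend an embedding of $\ell_1\subset X$ into $\ell_\infty$ to an operator $T:X\to\ell_\infty$. The range of $T^{**}$ contains a copy of $\ell_1^{**}$, so it has at least $2^{\mathfrak c}$ elements. On the other hand, $T^{**}(X_{\mathcal U})\subset(\ell_\infty)_{\mathcal U}$, which has at most $\mathfrak c^{\aleph_0}=\mathfrak c$ elements. Thus $X_{\mathcal U}\neq X^{**}$. ■

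To shrink a determining subspace, we need more control over the cluster points it contains. Given a bush $\mathbf b=(x_t)$, let $\Delta$ be the compact metrizable space of infinite branches of its tree, and let $[t]$ be the set of branches through $t$. The weights define a Borel probability $P$ on $\Delta$, for which the maps $\tau\mapsto x_{\tau|n}$ form a bounded martingale. Put
$$\gamma(\tau,x^*):=\limsup_n\langle x_{\tau|n},x^*\rangle.$$
For each $x^*$, this is almost everywhere a limit, and
$$\int_{[t]}\gamma(\tau,x^*)\,dP(\tau)=P([t])\,\langle x_t,x^*\rangle.\tag{7}$$

**Proposition 7** *Let $Y$ be determining, $\mathbf b$ a bush, $N\subset X^*$ a countable set, and $B\subset\Delta$ a measurable set with $P(B)>0$. There are $\tau\in B$ and $z\in L(\mathbf b)\cap Y$ such that*
$$\langle z,x^*\rangle=\gamma(\tau,x^*)\quad\text{for all }x^*\in N.$$

**Proof.** By Egorov's theorem and regularity, there is a compact $F\subset B$ with $P(F)>0$ on which $\langle x_{\tau|n},x^*\rangle\to\gamma(\tau,x^*)$ uniformly, for each $x^*\in N$. In particular, each such $\gamma(\cdot,x^*)$ is continuous on $F$.

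Call a node $t$ *$k$-good* if $P([t]\cap F)>(1-2^{-k})P([t])$. The root is $0$-good. Suppose that $t$ is $k$-good. By Lévy's zero-one law, for almost every $\tau\in[t]\cap F$ the node $\tau|n$ is $(k+1)$-good for all large $n$. Hence, for some $n>|t|$, the $(k+1)$-good nodes $s$ of length $n$ extending $t$ carry a proportion greater than $1-2^{-k}$ of $P([t])$.

Declare these nodes to be the new successors of $t$, with weights proportional to $P([s])$. The corresponding average of the $x_s$ is within $2^{1-k}\sup_u\|x_u\|$ of $x_t$.

Starting at the root, we obtain a new weighted tree to which Lemma 1(i) applies. By Theorem 5, the corresponding family has a cluster point $z\in Y$. The nodes on its $k$-th level have original length at least $k$ and lie on branches in $F$. So $z$ is the weak\*\* limit of a net $x_{\tau_\alpha|n_\alpha}$, with $\tau_\alpha\in F$ and $n_\alpha\to\infty$. In particular, $z\in L(\mathbf b)$. Pass to a subnet with $\tau_\alpha\to\tau\in F$. Uniform convergence and continuity on $F$ give the required equalities. ■

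The next lemma is a form of the known geometric characterizations of the RNP [6, 13]. We include a proof in the present terminology.

**Lemma 8** *The subspace $X$ of $X^{**}$ is determining if and only if $X$ has the RNP.*

**Proof.** Recall that under the RNP bounded martingales converge in norm almost everywhere. If the RNP fails, there are $\delta>0$ and a bush with $\|x_s-x_t\|\ge\delta$ for all $t$ and $s\in S(t)$; see [7]. The first fact and Theorem 5 give sufficiency.

Suppose that $X$ is determining. Let $\mathbf b$ be a bush and $E$ its closed linear span. Choose $(x_j^*)\subset B_{X^*}$ such that $Jx:=(\langle x,x_j^*\rangle)_j$ is an isometry of $E$ into $\ell_\infty$. Put $\Gamma(\tau):=(\gamma(\tau,x_j^*))_j$. The distance from $\Gamma(\tau)$ to any fixed vector is Borel in $\tau$, and hence so is its distance to the separable space $J(E)$.

Since $L(\mathbf b)\cap X\subset E$, Proposition 7 shows that $\Gamma(\tau)\in J(E)$ almost everywhere. The function $J^{-1}\Gamma$ is bounded and strongly measurable, and by (7) its average over $[t]$ is $x_t$. Therefore $x_{\tau|n}$ converges in norm almost everywhere. This rules out a bush with separated increments. ■

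We shall use the following elementary fact several times. If $z\in X^{**}$ and $E\subset X$ is a separable subspace, there is a sequence $(x_j^*)_{j\ge1}$ in $B_{X^*}$ such that
$$\langle x,x_j^*\rangle\to0\ \text{ for all }x\in E,\qquad\langle z,x_j^*\rangle=(1-2^{-j})\,d(z,X).\tag{8}$$
Indeed, take increasing finite-dimensional subspaces $E_j$ with dense union in $E$. The restriction of $z$ to $E_j^\perp$ has norm $d(z,E_j)\ge d(z,X)$, so $x_j^*$ can be chosen in $E_j^\perp$.

**Lemma 9** *Let $X$ be separable, $Y$ determining, and $E$ a separable subspace of $X^{**}$. Every bush $\mathbf b$ has a cluster point $z\in Y$ such that*
$$d(e+\lambda z,X)\ge d(e,X)\quad\text{for all }e\in E,\ \lambda\in\mathbb R.$$

**Proof.** Let $(e_k)$ be dense in $E$. By (8), for each $k$ there is a weak\* null sequence $(x_{k,j}^*)_j$ in $B_{X^*}$ with $\langle e_k,x^*_{k,j}\rangle\to d(e_k,X)$.

By (7), the uniformly bounded functions $\gamma(\cdot,x^*_{k,j})$ tend weakly to $0$ in $L^2(P)$ as $j\to\infty$. Using Mazur's theorem, replace $x_{k,j}^*$ by a convex combination of $\{x_{k,i}^*:i\ge j\}$ so that $\|\gamma(\cdot,x^*_{k,j})\|_{L^2}\le2^{-j}$. The preceding properties are preserved, and now $\gamma(\tau,x_{k,j}^*)\to0$ for all $k$ and almost every $\tau$.

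Proposition 7 gives $z\in L(\mathbf b)\cap Y$ with $\langle z,x_{k,j}^*\rangle\to0$ for every $k$. For $x\in X$ we then have
$$\|e_k+\lambda z+x\|\ge\lim_j\langle e_k+\lambda z+x,x_{k,j}^*\rangle=d(e_k,X).$$
The conclusion follows by density. ■

**Corollary 10** *If $X$ fails the RNP and $Y$ is determining, then $Y/X$ is nonseparable.*

**Proof.** Suppose that $Y/X$ is separable, and assume first that $X$ is separable. Apply Lemma 9 with $E=Y$, and then take $e=z$ and $\lambda=-1$. It follows that every bush has a cluster point in $X$, contrary to Lemma 8.

In general, $X$ has a closed separable subspace $X_0$ without the RNP [7]. By Corollary 6(i), $Y_0:=Y\cap X_0^{\perp\perp}$ is determining for $X_0$. For $z\in X_0^{\perp\perp}$ and $x\in X$, we have $d(x,X_0)\le\|x-z\|$. Hence $d(z,X_0)\le2d(z,X)$. So $Y_0/X_0$ embeds isomorphically into $Y/X$, and the first case applies. ■

## 4 Optimality of the bidual

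In this section, we obtain opposite answers under different axioms.

A *medial limit* is a positive linear functional $m$ on $\ell_\infty$ which extends the ordinary limit and has the following property. Whenever $(\varphi_j)$ is a uniformly bounded sequence of Borel functions on a compact metric space with a Borel probability $P$, the function $\tau\mapsto m((\varphi_j(\tau))_j)$ is $P$-measurable, and
$$\int m\big((\varphi_j(\tau))_j\big)\,dP(\tau)=m\Big(\Big(\int\varphi_j\,dP\Big)_j\Big).\tag{9}$$
Medial limits exist under CH [17].

**Theorem 11** *Assume that a medial limit exists. Let $X$ be a Banach space, $Y$ a closed determining subspace, and $z_0\in Y\setminus X$. Then some closed hyperplane of $Y$ is determining and does not contain $z_0$. Consequently:*

(i) *no nonreflexive space is rigid;*

(ii) *the intersection of all closed determining subspaces is $X$;*

(iii) *a minimal closed determining subspace exists if and only if $X$ has the RNP.*

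**Proof.** If $z_0\notin X_{\rm sep}^{**}$, the Hahn-Banach theorem gives a closed hyperplane of $Y$ that contains $Y\cap X^{**}_{\rm sep}$ and omits $z_0$. It is determining by Corollary 6(ii).

Suppose now that $z_0\in E^{\perp\perp}$, with $E\subset X$ separable. By (8), there is a bounded sequence $(u_j^*)$ tending to zero pointwise on $E$, with $\langle z_0,u_j^*\rangle=1$. Let $m$ be a medial limit, and define $u^*\in X^*$ by
$$\langle x,u^*\rangle:=m\big((\langle x,u_j^*\rangle)_j\big).$$
This functional vanishes on $E$, so $\langle z_0,u^*\rangle=0$. Put $x_j^*:=u_j^*-u^*$ and
$$\Phi(z):=m\big((\langle z,x_j^*\rangle)_j\big),\qquad z\in X^{**}.$$
Then $\Phi$ is a continuous linear functional, $\Phi|_X=0$ and $\Phi(z_0)=1$.

Let $\mathbf b=(x_t)$ be a bush, and put $\varphi(\tau):=m((\gamma(\tau,x_j^*))_j)$. Applying (9) to $P$ conditioned on $[t]$, and using (7), we get
$$\int_{[t]}\varphi\,dP=P([t])\,\Phi(x_t)=0\quad\text{for all }t.$$
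Thus $\varphi=0$ almost everywhere. Proposition 7, with $B=\{\varphi=0\}$, gives $z\in L(\mathbf b)\cap Y$ with $\Phi(z)=0$. By Theorem 5, $Y\cap\ker\Phi$ is determining.

Assertions (i) and (ii) follow by taking $Y=X^{**}$. Moreover, only $X$ can be minimal, so (iii) follows from Lemma 8. ■

Under CH, the reduction can go much further than a hyperplane.

**Theorem 12** *Assume CH, and let $X$ be a separable Banach space without the RNP. There are distinct closed determining subspaces $Y_\xi$, $\xi<\omega_1$, such that $Y_\xi\cap Y_\eta=X$ whenever $\xi\ne\eta$.*

**Proof.** There are $\mathfrak c=\aleph_1$ bushes in $X$. Enumerate all pairs consisting of a bush and a countable ordinal as $(\mathbf b_\alpha,\xi_\alpha)$, $\alpha<\omega_1$. Let $q:X^{**}\to X^{**}/X$ be the quotient map. By Lemma 9 with $Y=X^{**}$, we can choose $z_\alpha\in L(\mathbf b_\alpha)$ recursively so that the vectors $v_\alpha:=qz_\alpha$ satisfy
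$$\|v+\lambda v_\alpha\|\ge\|v\|\quad\text{for all }v\in\operatorname{span}\{v_\beta:\beta<\alpha\},\ \lambda\in\mathbb R.\tag{10}$$
Set $W_\xi:=\overline{\operatorname{span}}\{v_\alpha:\xi_\alpha=\xi\}$ and $Y_\xi:=q^{-1}(W_\xi)$. Each $Y_\xi$ is closed and meets every cluster set, so it is determining.

By (10), for each $\alpha\le\omega_1$ the formula
$$\Pi_\alpha\Big(\sum_\beta a_\beta v_\beta\Big):=\sum_{\beta<\alpha}a_\beta v_\beta$$
defines a linear contraction on finite sums. It extends to the closed span of all the $v_\beta$. Here $\Pi_0=0$ and $\Pi_{\omega_1}$ is the identity. At limit ordinals we have $\Pi_\alpha v=\lim_{\beta\uparrow\alpha}\Pi_\beta v$, because this holds for finite sums.

The operator $\Pi_{\alpha+1}-\Pi_\alpha$ vanishes on $W_\xi$ unless $\xi=\xi_\alpha$. So if $v\in W_\xi\cap W_\eta$ with $\xi\neq\eta$, then $\Pi_{\alpha+1}v=\Pi_\alpha v$ for all $\alpha$. Transfinite induction gives $v=\theta$. Thus $Y_\xi\cap Y_\eta=X$. The subspaces are distinct because, by Lemma 8, none of them equals $X$. ■

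We turn to the lower bound. For an ultrafilter $\mathcal U$ on $\mathbb N$ and a map $h:\mathbb N\to\mathbb N$, write $h(\mathcal U):=\{B:h^{-1}(B)\in\mathcal U\}$. The principle NCF says that, for any two free ultrafilters $\mathcal U,\mathcal V$, there is a finite-to-one $h$ with $h(\mathcal U)=h(\mathcal V)$.

A free ultrafilter is a *P-point* if, for every sequence $(B_n)$ of its members, it has a member $B$ with all the sets $B\setminus B_n$ finite. It follows directly that a finite-to-one image of a P-point is a P-point. We use two published facts: NCF implies that P-points exist [3], and NCF is consistent relative to ZFC [4].

**Lemma 13** *Assume NCF. Let $\Phi\in\ell_\infty^*$ be nonzero and vanish on $c_0$. There is a bush $\mathbf b$ in $c_0$ such that $|\Phi(z)|=1$ for all $z\in L(\mathbf b)$.*

**Proof.** Identify $\ell_\infty$ with $C(\beta\mathbb N)$, and represent $\Phi$ by a signed Radon measure $\mu$. Since $\Phi$ vanishes on $c_0$, we have $|\mu|(\mathbb N)=0$. Choose $\mathcal V$ in the support of $|\mu|$; it is a free ultrafilter. Applying NCF to $\mathcal V$ and a P-point, we obtain a finite-to-one $h$ such that $\mathcal W:=h(\mathcal V)$ is a P-point.

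For $B\in\mathcal W$, let $K_B$ be the closure of $h^{-1}(B)$ in $\beta\mathbb N$. It is a clopen neighborhood of $\mathcal V$, so $|\mu|(K_B)>0$. Let $K:=\bigcap_{B\in\mathcal W}K_B$. By compactness and regularity,
$$|\mu|(K)=\inf_{B\in\mathcal W}|\mu|(K_B).$$
This infimum is attained. Indeed, let $(B_n)$ be a minimizing sequence, and take $B\in\mathcal W$ with all $B\setminus B_n$ finite. Each $K_B\setminus K_{B_n}$ is then a finite subset of $\mathbb N$, and hence is null. For this $B$, we have $|\mu|(K_B\setminus K)=0$.

Since $|\mu|(K_B)>0$, there is $a\in\ell_\infty$, supported in $h^{-1}(B)$, with $\Phi(a)=1$. Let $\epsilon\in\{-1,1\}^{\mathbb N}$. This sequence takes a constant value $\epsilon_0$ on some member of $\mathcal W$. So the continuous extension of $\epsilon\circ h$ equals $\epsilon_0$ on $K$, and therefore $|\mu|$-almost everywhere on $K_B$. Consequently,
$$\Phi\big(a\cdot(\epsilon\circ h)\big)=\epsilon_0\Phi(a)=\pm1.$$
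The bush $\mathbf b_{a,h}$ of Example 1 has the required property. ■

A series $\sum y_k$ in $X$ is *weakly unconditionally Cauchy* (wuC) if $\sum|\langle y_k,x^*\rangle|<\infty$ for all $x^*\in X^*$. Equivalently, some bounded operator $S:c_0\to X$ maps the unit vectors to the $y_k$. The weak\*\* sum of the series is then $S^{**}(1,1,\dots)$. The space $X$ has *property* (u) if the weak\*\* limit of every weakly Cauchy sequence in $X$ is such a sum.

**Theorem 14** *Assume NCF. Then:*

(i) *$c_0$ is rigid;*

(ii) *for every Banach space $X$, every closed determining subspace contains the weak\*\* sums of all wuC series in $X$;*

(iii) *if $X$ has property* (u) *and contains no copy of $\ell_1$, a closed subspace of $X^{**}$ is determining if and only if it contains $X^{**}_{\rm sep}$;*

(iv) *a separable space with property* (u) *is rigid if and only if it contains no copy of $\ell_1$.*

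**Proof.** (i) A proper closed subspace $Y$ of $\ell_\infty$ containing $c_0$ lies in the kernel of some $\Phi$ as in Lemma 13. It therefore misses the cluster set of a bush, and Theorem 5 applies.

(ii) Let $Y$ be closed and determining, and let $S:c_0\to X$ be bounded. By Corollary 6(i), $(S^{**})^{-1}(Y)$ is a closed determining subspace for $c_0$. By (i), it equals $\ell_\infty$.

(iii) Sufficiency follows from Corollary 6(ii). For necessity, recall the Odell-Rosenthal theorem [18]: if a separable space $E$ contains no copy of $\ell_1$, every element of $E^{**}$ is the weak\*\* limit of a sequence in $E$. By property (u), every element of $X^{**}_{\rm sep}$ is thus the weak\*\* sum of a wuC series. Now apply (ii).

(iv) Combine (iii) with Corollary 6(iii). ■

**Remark 1** Under NCF, the rigid spaces in (iv) include all closed subspaces of spaces with a shrinking unconditional basis [16]. They also include all separable spaces that are M-ideals in their biduals, such as the space of compact operators on $\ell_2$ [12, Chapter III]. For $c_0(\Gamma)$, assertion (iii) says that the smallest closed determining subspace consists of the bounded functions with countable support.

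The choice of $c_0$ is not accidental: this space decides the problem for all Banach spaces.

**Theorem 15** *The following statements are equivalent in ZFC:*

(i) *$c_0$ is rigid;*

(ii) *some nonreflexive Banach space is rigid;*

(iii) *for some separable Banach space $X$, some point of $X^{**}\setminus X$ belongs to every closed determining subspace.*

*They hold under NCF and fail under CH. Hence, if ZFC is consistent, they are independent of ZFC.*

**Proof.** Clearly (i) implies (ii) and (iii). Suppose that (i) fails. Take a closed determining $Y_0\subsetneq\ell_\infty$ and $a\in\ell_\infty\setminus Y_0$.

Let $X$ be a Banach space, and suppose that $z\in X^{**}$ satisfies
$$\langle z,x_j^*\rangle=1\ \text{ for all }j,\quad\text{for some weak* null sequence }(x_j^*).\tag{11}$$
The operator $T:X\to c_0$ given by $Tx:=(a_j\langle x,x_j^*\rangle)_j$ satisfies $T^{**}z=a$. By Corollary 6(i), $(T^{**})^{-1}(Y_0)$ is a closed determining subspace that omits $z$. If $X$ is separable, (8) shows that every $z\notin X$ satisfies (11). So (iii) fails.

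Now let $X$ be nonreflexive. If some weak\* null sequence in $X^*$ is not weakly null, then passing to a subsequence and rescaling gives (11) for some $z$. In that case $X$ is not rigid.

Otherwise, weak\* convergent sequences in $X^*$ converge weakly, so $X^*$ is weakly sequentially complete. Being nonreflexive, $X^*$ contains a copy of $\ell_1$, by Rosenthal's $\ell_1$-theorem [16]. By Schur's theorem, no normalized sequence in this copy is weak\* null. Hagler and Johnson [11] proved that $X$ contains $\ell_1$ whenever $X^*$ has a closed infinite-dimensional subspace with no normalized weak\* null sequence. By Corollary 6(iii), $X$ is again not rigid. So (ii) fails.

The last assertions follow from Theorems 11 and 14 and the relative consistency of CH and of NCF. ■

**Remark 2** We do not claim that the rigidity of $c_0$ implies NCF. Nor do we classify, under NCF, the rigid spaces that lack property (u).

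## 5 Application to the recovery of the lsc convex envelope

In this section, we restrict the constructive formula of [8, Theorem 14] to a subspace $Y$ with $X\subset Y\subset X^{**}$. For an epi-pointed $f$, a point $x_0\in\operatorname{dom}\partial f$ and $z\in X^{**}$, put
$$R_Yf(z):=f(x_0)+\sup\Big\{\sum_{i=0}^{n-1}\langle x_{i+1}-x_i,x_i^*\rangle+\langle z-x_n,x_n^*\rangle\Big\}.$$
The supremum runs over $n\ge0$, $x_0^*\in\partial f(x_0)$, and all $x_i\in Y$ and $x_i^*\in\partial\bar f(x_i)$ for $1\le i\le n$.

**Theorem 16** *The subspace $Y$ is determining if and only if $R_Yf=\overline{\mathrm{co}}f$ on $X$ for every epi-pointed $f$ and every $x_0\in\operatorname{dom}\partial f$. If $Y$ is not determining, there is a Lipschitz, weakly lsc $f$ for which, with $x_0=\theta$, the function $R_Yf$ vanishes on a line in $X$, although $\overline{\mathrm{co}}f-\|\cdot\|$ is bounded.*

**Proof.** Let $Y$ be determining, and write $G:=R_Yf$. By (2), all the pairs $(x_i,x_i^*)$ above belong to $\partial f^{**}$. Also $f(x_0)=f^{**}(x_0)$. Hence $G$ is a proper weak\*\* lsc convex function with $G\le f^{**}$ and $G(x_0)=f^{**}(x_0)$.

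Let $y\in Y$ and $x^*\in\partial\bar f(y)$. Then $G(y)$ is finite, and appending $(y,x^*)$ to the chains defining $G(y)$ gives
$$G(z)\ge G(y)+\langle z-y,x^*\rangle\quad\text{for all }z\in X^{**}.$$
Thus $y\in\partial k(x^*)\cap\partial f^*(x^*)$, where $k$ is the conjugate of $G$ on $X^*$. By Theorem 5(iii) and Lemma 4, $f^*=k+c$ on $\overline{\operatorname{dom}f^*}$. Since $k\ge f^*$, this equality holds on all of $X^*$. Taking conjugates gives $G=f^{**}+c$, and evaluation at $x_0$ gives $c=0$. Finally, $f^{**}|_X=\overline{\mathrm{co}}f$.

If $Y$ is not determining, take $f$ and $A\neq\{\theta\}$ as in the proof of Theorem 5, and let $x_0=\theta$. Every chain then has all $x_i=\theta$, so for $x\in X$,
$$R_Yf(x)=\sup\{\langle x,x^*\rangle:x^*\in B_{X^*}\cap A^\perp\}=d(x,\operatorname{span}A).$$
This function vanishes on a line. On the other hand, $f-\|\cdot\|$ is bounded, and hence so is $\overline{\mathrm{co}}f-\|\cdot\|$. ■

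We conclude with the two opposite situations in $c_0$.

**Corollary 17** (i) *Under CH, there are continuum many closed subspaces $Y$ of $\ell_\infty$, any two of which intersect exactly in $c_0$, such that $R_Yf=\overline{\mathrm{co}}f$ on $c_0$ for every epi-pointed $f$ and every $x_0\in\operatorname{dom}\partial f$.*

(ii) *Under NCF, for every closed subspace $Y$ with $c_0\subset Y\subsetneq\ell_\infty$, this formula fails for some Lipschitz, weakly lsc and coercive $f$.*

**Proof.** Combine Theorem 16 with Theorems 12 and 14(i). ■

## References

[1] Avilés, A., Martínez-Cervantes, G., Rueda Zoca, A. *L-orthogonal elements and L-orthogonal sequences.* arXiv:2104.05535.

[2] Benoist, J., Daniilidis, A. *Subdifferential representation of convex functions: refinements and applications.* J. Convex Anal. 12 (2005), 255–265.

[3] Blass, A. *Near coherence of filters, I: Cofinal equivalence of models of arithmetic.* Notre Dame J. Formal Logic 27 (1986), 579–591.

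[4] Blass, A., Shelah, S. *There may be simple $P_{\aleph_1}$- and $P_{\aleph_2}$-points and the Rudin-Keisler ordering may be downward directed.* Ann. Pure Appl. Logic 33 (1987), 213–243.

[5] Borodulin-Nadzieja, P., Cancino-Manríquez, J., Morawski, A. *P-measures in models without P-points.* arXiv:2401.14042.

[6] Bourgain, J. *A geometric characterization of the Radon-Nikodym property in Banach spaces.* Compositio Math. 36 (1978), 3–6.

[7] Bourgin, R. D. Geometric Aspects of Convex Sets with the Radon-Nikodým Property. Lecture Notes in Math. 993, Springer, 1983.

[8] Correa, R., García, Y., Hantoute, A. *Integration formulas via the (Legendre-)Fenchel subdifferential of nonconvex functions.* Nonlinear Anal. 75 (2012), 1188–1201. Statements are numbered as in the preprint version.

[9] Correa, R., García, Y., Hantoute, A. *Nonconvex integration using ε-subdifferentials.* Optimization 67 (2018), 2205–2227.

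[10] Correa, R., Hantoute, A., Salas, D. *Integration of nonconvex epi-pointed functions in locally convex spaces.* J. Convex Anal. 23 (2016), 511–530.

[11] Hagler, J., Johnson, W. B. *On Banach spaces whose dual balls are not weak\* sequentially compact.* Israel J. Math. 28 (1977), 325–330.

[12] Harmand, P., Werner, D., Werner, W. M-Ideals in Banach Spaces and Banach Algebras. Lecture Notes in Math. 1547, Springer, 1993.

[13] Huff, R. E., Morris, P. D. *Geometric characterizations of the Radon-Nikodým property in Banach spaces.* Studia Math. 56 (1976), 157–164.

[14] Kunen, K., Rosenthal, H. *Martingale proofs of some geometrical results in Banach space theory.* Pacific J. Math. 100 (1982), 153–175.

[15] Larson, P. B. *The Filter Dichotomy and medial limits.* J. Math. Log. 9 (2009), 159–165.

[16] Lindenstrauss, J., Tzafriri, L. Classical Banach Spaces I, II. Springer, 1977, 1979.

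[17] Meyer, P.-A. *Limites médiales, d'après Mokobodzki.* Séminaire de Probabilités VII, Lecture Notes in Math. 321, Springer, 1973, 198–204.

[18] Odell, E., Rosenthal, H. P. *A double-dual characterization of separable Banach spaces containing $\ell^1$.* Israel J. Math. 20 (1975), 375–384.

[19] Rockafellar, R. T. *On the maximal monotonicity of subdifferential mappings.* Pacific J. Math. 33 (1970), 209–216.

[20] Salas, D. *Convex smooth-like properties and Faces Radon–Nikodým property in Banach spaces.* Studia Math. 240 (2018), 213–253.
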